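# WHEN ARE BLOCK COUNTS SUFFICIENT FOR A ONE-DIMENSIONAL GIBBS STATE?

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

A sample from a Gibbs state with unknown Hölder potential is reduced to its counts of words of length $m$. Upper and lower bounds of the same form are proved for the resulting Le Cam deficiency. It falls from 1 to 0 in a window of bounded width around a critical step-length, which is computed from the pressure. There are three regimes. The critical step-length can be smaller, by a constant factor, than both the length needed for Markov approximation and the length needed to reconstruct the sample.

*Key Words and Phrases:* Gibbs state, asymptotic sufficiency, deficiency, step-length, Eulerian tour

*Running Title:* Sufficiency of Block Counts for Gibbs States

## 1. Introduction and Background

A one-dimensional Gibbs state $\mu_f$ is the law of a stationary sequence $X_0,X_1,\dots$ in $\{1,\dots,r\}$, $r\ge2$, specified by a Hölder potential $f$. When $f$ is normalized, $e^{f(x)}$ is the conditional probability of $x_0$ given $x_1,x_2,\dots$. Symbols at distance $m$ or more affect it by $O(\rho^m)$, for some $\rho\in(0,1)$.

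Ji [9] estimates $e^f$ from the counts of words of length $m$ in the periodic extension of $X_0,\dots,X_{n-1}$. The discussion of the step-length $m$ in [9, Section 4] treats these counts informally as a sufficient statistic. Since the memory is infinite, they are not in general exactly sufficient. We ask for which $m=m_n$ they are sufficient asymptotically, for all decision problems at once.

Apart from end effects, two known arguments give sufficient conditions. Put $\theta=-\log\rho$. First, the counts are sufficient for Markov chains of order $m-1$ (see Whittle [14]), and such a chain approximates the law of the sample when $n\rho^{2m}\to0$. This requires $m$ to exceed $(\log n)/2\theta$. Second, the counts may determine the sample itself. For independent symbols the threshold for this is $(2\log n)/H_2$, where $H_2$ is the Rényi entropy of order two; see [7], [3], and [11] for the related shotgun problem. Neither argument shows that anything is lost at shorter lengths. Le Cam's theory has been developed for autoregressions of fixed order [8], but we know of no earlier determination of the block length needed under infinite memory.

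We show that the counts are asymptotically sufficient near $f$ if and only if

$$\rho^{2m}\sum_{|w|=m}\min\{n\mu_f[w],\,(n\mu_f[w])^2\}\to0. \tag{1.1}$$

To first order, the critical step-length is $c^*(f)\log n$, where

$$c^*(f)=\min_{1\le s\le2}\frac{s}{2\theta-p(s)} \tag{1.2}$$

and $p(s)$ is the pressure of $sf$.

The idea is as follows. The counts define a directed multigraph, and the sample is an Eulerian tour of it. Only the choices made at repeated vertices are forgotten. The sum in (1.1) measures the number of these choices, and each carries information of order $\rho^{2m}$. Sufficiency is proved by a concentration inequality for random tours, based on a coupling of Anari [2]. For necessity we construct a decision problem in which no use of the counts can match the sample.

We first collect the background.

(1) **Normalized potentials:** Let $\sigma$ be the shift on $\Sigma^+=\{1,\dots,r\}^{\{0,1,\dots\}}$, let $[w]$ be the cylinder of a word $w$, and put $S_kf=\sum_{j<k}f\circ\sigma^j$. Let $\mathrm{var}_kf$ be the largest oscillation of $f$ on a cylinder of length $k$. Set $|f|_\rho=\sup_{k\ge0}\rho^{-k}\mathrm{var}_kf$ and $\|f\|_\rho=|f|_\rho+\|f\|_\infty$. Fix $K>\log r$. As in [9], the parameter space is

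$$\mathcal H_K=\Big\{f:\ \|f\|_\rho\le K,\ \sum_ae^{f(ax)}=1\text{ for all }x\Big\}.$$

Put $\kappa=e^{-K}$ and $D=e^{K/(1-\rho)}$. Then $\kappa\le e^f\le1-\kappa$. The letters $c,C$ denote positive constants depending only on $r,\rho,K$.

(2) **Gibbs states:** For $f\in\mathcal H_K$, $\mu_f$ is the unique probability measure such that

$$\mu_f([u]\cap\sigma^{-k}B)=\int_Be^{S_kf(uy)}d\mu_f(y),\qquad |u|=k, \tag{1.3}$$

for all words $u$ and Borel sets $B$; see [5]. It is shift invariant. The set $\mathcal H_K$ is compact in the sup-norm, and by (1.3) the map $f\mapsto\mu_f$ is injective and weakly continuous. Also, for $j\ge0$ and $y\in\Sigma^+$,

$$D^{-1}\le\frac{\mu_f[u]}{e^{S_kf(uy)}}\le D,\qquad D^{-1}\le\frac{\mu_f([u]\cap\sigma^{-k-j}B)}{\mu_f[u]\,\mu_f(B)}\le D. \tag{1.4}$$

(3) **Mixing:** The last ratio differs from 1 by at most $Ce^{-cj}$. To see that the constants are uniform, follow [5]. Put $b=(K+1)/(1-\rho)$, $t=e^{-b}/b$ and $\mathcal L\varphi(x)=\sum_ae^{f(ax)}\varphi(ax)$. The probability densities $\varphi$ with $|\log\varphi|_\rho\le b$ are preserved by $\varphi\mapsto(\mathcal L\varphi-t)/(1-t)$. Hence $|\mathcal L^j\varphi-1|\le e^b(1-t)^j$. Apply this to $\varphi(y)=e^{S_kf(uy)}/\mu_f[u]$.

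(4) **Pressure:** The function $p$ is analytic and convex, with $p(1)=0$. The Gibbs state $\mu_{sf}$ satisfies $\mu_{sf}[w]\asymp e^{sS_mf(x)-mp(s)}$ for $|w|=m$ and $x\in[w]$. We have $p'(s)=\int f\,d\mu_{sf}$, and the entropy of $\mu_{sf}$ is $h_s=p(s)-sp'(s)$. Suppose $f\not\equiv-\log r$. Then $p''>0$, and under $\mu_{sf}$ the distribution function of $(S_mf-mp'(s))/\sqrt{mp''(s)}$ is uniformly within $O(m^{-1/2})$ of the standard normal one. See [12] and [6].

## 2. The Critical Step-Length and Construction of a Surrogate Sample

Let $P_f$ be the law of $X=(X_0,\dots,X_{n-1})$. For a word $x$ of length $n$, write $\bar x=xxx\cdots$. Define

$$N^\circ(w)=\#\{0\le j<n:\sigma^j\bar X\in[w]\},\qquad \mathbf N=(N^\circ(w):|w|=m).$$

Thus $\mathbf N$ is the statistic $N_m^{(n)}$ of [9]. If a Markov kernel $M$ produces a word $Y$ of length $n$ from $\mathbf N$, let $MP_f$ be the law of $Y$. The *deficiency* of the counts on $\Theta\subset\mathcal H_K$ is

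$$\delta_{n,m}(\Theta)=\inf_M\sup_{f\in\Theta}\|P_f-MP_f\|,$$

where $\|P-P'\|=\sup_B|P(B)-P'(B)|$. By Le Cam's criterion [10], it is the largest increase in risk that keeping only $\mathbf N$ can force, over decision problems with loss in $[0,1]$. It is nonincreasing in $m$, because $\mathbf N$ determines the counts of shorter words.

For a nonempty set $\Gamma\subset\mathcal H_K$, let

$$\Gamma_n=\{g\in\mathcal H_K:\|g-f\|_\infty\le1/\log n\text{ for some }f\in\Gamma\}.$$

The choice $\Gamma=\mathcal H_K$ gives the whole model, and $\Gamma=\{f\}$ gives a local one. With $\omega(t)=\min(t,t^2)$, put

$$R_f(n,m)=\sum_{|w|=m}\omega(n\mu_f[w]),\qquad I_\Gamma(n,m)=\rho^{2m}\sup_{f\in\Gamma}R_f(n,m).$$

Let $m_n^*(\Gamma)$ be the least $m$ with $I_\Gamma(n,m)\le1$.

**Theorem 2.1.** *For every $\Gamma$ and every sequence $2\le m_n\le n$, with $I_n=I_\Gamma(n,m_n)$,*

$$\sqrt{1-e^{-cI_n}}-o(1)\ \le\ \delta_{n,m_n}(\Gamma_n)\ \le\ \sqrt{1-e^{-CI_n}}+o(1). \tag{2.1}$$

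*In particular, the deficiency tends to 0 if and only if $m_n-m_n^*(\Gamma)\to+\infty$, and to 1 if and only if $m_n-m_n^*(\Gamma)\to-\infty$.*

**Theorem 2.2.** *Let $f\in\mathcal H_K$ and $m_n^*=m_n^*(\{f\})$.*

(i) *If $2\theta\ge h_1$, then $m_n^*=\dfrac{\log n}{2\theta}+O(1)$.*

(ii) *If $h_2<2\theta<h_1$, and $s\in(1,2)$ solves $h_s=2\theta$, then*

$$m_n^*=\frac{\log n-\frac1{2s}\log\log n}{-p'(s)}+O(1).$$

(iii) *If $2\theta\le h_2$, then $m_n^*=\dfrac{2\log n}{2\theta-p(2)}+O(1)$.*

*For every $\Gamma$, $m_n^*(\Gamma)/\log n\to\sup_{f\in\Gamma}c^*(f)$.*

The upper bound in (2.1) is attained by a kernel that does not depend on $\Gamma$. Let $\mathcal T(\mathbf N)$ be the set of words of length $n$ with counts $\mathbf N$. Define the end correction

$$B_f(x)=\mu_f[x]\,e^{-S_nf(\bar x)}\in[D^{-1},D].$$

Let $M_f(\cdot\,|\mathbf N)$ be the distribution on $\mathcal T(\mathbf N)$ proportional to $B_f$.

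**Procedure 2.3.** Choose $\hat f$ to minimize, over $g\in\mathcal H_K$,

$$\sum_{k=1}^m2^{-k}\max_{|w|=k}\big|N^\circ(w)/n-\mu_g[w]\big|. \tag{2.2}$$

Then draw $Y$ from $M_{\hat f}(\cdot\,|\mathbf N)$.

The two bounds of Theorem 2.1 are proved in Sections 3 and 4, and Theorem 2.2 in Section 5.

## 3. Concentration of the Likelihood Given the Counts

We begin with two estimates used throughout. Write $\lambda_w=n\mu_f[w]$.

**Lemma 3.1.** *For $f,g\in\mathcal H_K$ and $|w|=k$:*

(i) $\kappa\,\omega(\lambda_w)\le\sum_a\omega(\lambda_{aw})\le\omega(\lambda_w)$;

(ii) $\omega(\lambda_w)\le e^{-ck}R_f(n,k)$;

(iii) $n\kappa^k\le R_f(n,k)\le n$ *and* $R_g(n,k)\le D^4e^{2k\|f-g\|_\infty}R_f(n,k)$.

**Proof.** Use $\omega(t)=t\min(1,t)$. Part (i) follows from $\sum_a\lambda_{aw}=\lambda_w$ and $\lambda_{aw}\ge\kappa\lambda_w$. Part (iii) follows from $\mu_f[w]\ge\kappa^k$ and (1.4).

By (1.4), changing one letter of a word changes its probability by a bounded factor. So $\omega(\lambda_{w'})\ge c^d\omega(\lambda_w)$ if $w'$ and $w$ differ in $d$ places. Summing over $w'$ gives $R_f(n,k)\ge(1+c)^k\omega(\lambda_w)$. ∎

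Part (i) gives

$$\kappa\rho^2\le I_\Gamma(n,m+1)/I_\Gamma(n,m)\le\rho^2. \tag{3.1}$$

The last sentence of Theorem 2.1 therefore follows from (2.1).

**Lemma 3.2.** *Let $N(w)$ count the occurrences of $w$ in $X_0X_1\cdots$ that start in a given interval of at most $n$ indices. There are numbers $0\le q_w\le C$, with $\sum_{|w|=k}q_w\le Dk$, such that the factorial moments and the variance satisfy*

$$E(N(w))_j\le j!\,\lambda_w(D\lambda_w+q_w)^{j-1},\qquad \mathrm{Var}\,N(w)\le C\lambda_w.$$

**Proof.** Let $q_w=D\sum_d\mu_f[w_0\cdots w_{d-1}]$, summed over the periods $d<|w|$ of $w$. The summand is at most $(1-\kappa)^d$, and a word of length $k$ with period $d$ is determined by its first $d$ letters. This gives both bounds on $q_w$.

Let $B\subset[w]$. By (1.4), $\mu_f([w]\cap\sigma^{-d}B)/\mu_f(B)$ is at most $D\mu_f[w]$ if $d\ge|w|$. For $1\le d<|w|$ it is at most $D\mu_f[w_0\cdots w_{d-1}]$, and it vanishes unless $d$ is a period. Summing over the gaps between $j$ occurrences proves the moment bound.

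In the variance, overlapping pairs contribute at most $\lambda_w(1+2q_w)$. By mixing, the others contribute at most $C\lambda_w$. ∎

The next lemma is a form of Anari's parity coupling [2, Theorems 6 and 29], which rests on Bouchet's determinant representation [4]. We include a proof in the form needed here. Obtaining Hall's condition from an orthogonal operator is an idea that also appears in [1].

**Lemma 3.3.** *Let $\pi$ be a permutation of $n$ points, and let $t,s_1,\dots,s_k$ be transpositions. For $J\subset\{1,\dots,k\}$ put $\pi_J=\pi\prod_{j\in J}s_j$, with the factors in increasing order. Suppose that*

$$\mathcal A=\{J:\pi_J\text{ is an }n\text{-cycle}\},\qquad\mathcal B=\{J:t\pi_J\text{ is an }n\text{-cycle}\}$$

*are nonempty. Then uniform elements $J\in\mathcal A$ and $J'\in\mathcal B$ can be coupled so that $|J\triangle J'|=1$.*

**Proof.** Fix $J_0\in\mathcal A$. Then $\pi_{J\triangle J_0}=\pi_{J_0}\prod_{j\in J}g_j^{-1}s_jg_j$, where $g_j=\prod_{i\in J_0,\,i>j}s_i$. So we may assume that $\pi$ is an $n$-cycle. Put $s_{k+1}=t$, and note that $t\pi_J$ is conjugate to $\pi_{J\cup\{k+1\}}$.

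Let permutations act on the vectors in $\mathbb R^n$ with coordinate sum zero. There $\det(\mathrm{Id}-\pi')$ equals $n$ if $\pi'$ is an $n$-cycle, and 0 otherwise. Write $s_j=\mathrm{Id}-a_ja_j^T$ with $|a_j|^2=2$, and let $A$ have columns $a_j$. Let $\Delta$ be upper triangular, with unit diagonal and $\Delta_{ij}=\langle a_i,a_j\rangle$ for $i<j$. Induction on $|J|$ gives

$$\prod_{j\in J}s_j=\mathrm{Id}-A_J\Delta_J^{-1}A_J^T,$$

where $A_J$ consists of the columns in $J$ and $\Delta_J$ is the principal submatrix.

Put $\Psi=(\mathrm{Id}-\pi)^{-1}\pi$ and $\Omega=\Delta+A^T\Psi A$. Sylvester's determinant identity yields

$$\det(\mathrm{Id}-\pi_J)=n\det\Omega_J,\qquad J\subset\{1,\dots,k+1\}.$$

Since $\Psi+\Psi^T=-\mathrm{Id}$ and $\Delta+\Delta^T=A^TA$, the matrix $\Omega$ is skew-symmetric. Thus $(\mathrm{Pf}\,\Omega_J)^2$ is the indicator that $\pi_J$ is an $n$-cycle.

Let $\Omega'$ be the leading $k\times k$ block of $\Omega$, and let $z=(\Omega_{i,k+1})_{i\le k}$. In the exterior algebra of $\mathbb R^k$, with orthonormal basis $(\mathbf e_J)$, set

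$$\alpha=\exp\Big(\sum_{i<j\le k}\Omega_{ij}\,\mathbf e_i\wedge\mathbf e_j\Big),\qquad\beta=z\wedge\alpha.$$

Their coefficients are $\mathrm{Pf}\,\Omega_J$ and $\pm\mathrm{Pf}\,\Omega_{J\cup\{k+1\}}$. The squared coefficients are therefore the indicators of $\mathcal A$ and $\mathcal B$.

Put $y=(\mathrm{Id}-\Omega')^{-1}z$, and let $O$ be exterior multiplication by $y$ plus its adjoint $\iota_y$. Then $O$ is symmetric and $O^2=|y|^2\mathrm{Id}$. Moreover $\iota_y\alpha=-(\Omega'y)\wedge\alpha$, so $O\alpha=\beta$.

The operator $O$ connects only sets that differ in one element. For a family $\mathcal S$ of sets, with family of neighbours $\mathcal S'$, it follows that

$$\frac{|\mathcal S\cap\mathcal B|}{|\mathcal B|}=\frac{\|1_{\mathcal S}\,O(1_{\mathcal S'}\alpha)\|^2}{|y|^2\|\alpha\|^2}\le\frac{|\mathcal S'\cap\mathcal A|}{|\mathcal A|}.$$

This is Hall's condition for the required coupling. ∎

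We pass to vertices of arbitrary degree by random switches, as in [2], and from coupling to concentration by a martingale, as in [13].

**Lemma 3.4.** *Let $\mathcal G$ be the group preserving each class of a partition of $n$ points into $b$ classes. Let $\pi$ be uniform on the $n$-cycles of a coset $\pi_0\mathcal G$ that contains one. Suppose $|G(\pi')-G(\pi'')|\le a\,\#\{i:\pi'(i)\ne\pi''(i)\}$ on these cycles. Then*

$$E\,e^{\pm(G-EG)}\le e^{2a^2(n-b)}.$$

**Proof.** Reveal the values $\pi(i)$ in turn, omitting one point of each class. These $n-b$ values determine $\pi$. Given the earlier values, two possible next values make $\pi$ uniform on the $n$-cycles of $\pi_1\mathcal G_1$ and of $t\pi_1\mathcal G_1$ respectively. Here $t$ transposes the two values, and $\mathcal G_1$ is the subgroup of $\mathcal G$ fixing the points examined so far, including the current one.

List the transpositions of $\mathcal G_1$ and repeat the list many times. The product of a uniformly chosen sublist converges in law to the uniform distribution on $\mathcal G_1$, being an irreducible aperiodic random walk. In the coupling of Lemma 3.3, the two cycles differ in at most four places. Passing to the limit, the two conditional means of $G$ differ by at most $4a$. Now apply Hoeffding's lemma to each martingale increment. ∎

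Given $\mathbf N$, list its words with multiplicity as $e_1,\dots,e_n$. Let $\mathcal P(\mathbf N)$ be the set of permutations $\pi$ such that, for each $i$, the last $m-1$ letters of $e_i$ are the first $m-1$ letters of $e_{\pi(i)}$. This is a coset as in Lemma 3.4, and $b=b(\mathbf N)$ is the number of distinct words of length $m-1$ in $\bar X$.

Reading first letters along an $n$-cycle of $\mathcal P(\mathbf N)$, from a chosen starting index, gives a word of $\mathcal T(\mathbf N)$. Every such word arises exactly $\prod_{|w|=m}N^\circ(w)!$ times. So a uniform cycle with a uniform start gives a uniform word.

**Theorem 3.5.** *For every $f\in\mathcal H_K$ and every possible $\mathbf N$,*

$$\|P_f(\cdot\,|\mathbf N)-M_f(\cdot\,|\mathbf N)\|\le\sqrt{1-\exp\{-C\rho^{2m}(n-b(\mathbf N))\}}.$$

**Proof.** The quantity $G=S_nf(\bar x)$ depends only on the cycle. Suppose two cycles differ on a set of $d$ indices. If the first cycle, started from $i$, first reaches this set after $k\ge0$ steps, then the two sequences read from $i$ agree in their first $m+k$ letters. At most $d$ indices have a given $k$. So Lemma 3.4 applies with $a=K\rho^m/(1-\rho)$.

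The law $P_f(\cdot\,|\mathbf N)$ is proportional to $e^GM_f$, and $M_f$ has density at most $D^2$ with respect to the uniform law. Let $G,G'$ be independent copies under $M_f$. The relative entropy of $M_f$ with respect to $P_f(\cdot\,|\mathbf N)$ is

$$\log Ee^{G-EG}\le\log E\cosh(G-G')\le\log\{1+D^4(e^{4a^2(n-b)}-1)\}\le4D^4a^2(n-b).$$

The Bretagnolle–Huber inequality $\|P-P'\|^2\le1-e^{-\mathrm{KL}(P\|P')}$ completes the proof. ∎

**Proof of the upper bound in (2.1).** Along subsequences with bounded $m$ we have $I_n\to\infty$, and the bound is trivial. Assume $m\to\infty$.

We first show that $M_{\hat f}$ may be replaced by $M_f$. By Lemma 3.2, the value of (2.2) at the true $f$ tends to 0 in probability, uniformly on $\mathcal H_K$. Since $f\mapsto\mu_f$ is a continuous injection on a compact set, $\|\hat f-f\|_\infty\to0$ in the same sense.

By (1.3), $B_f(x)=\int e^{\psi_{f,x}}d\mu_f$, where $\psi_{f,x}(y)=S_nf(xy)-S_nf(\bar x)$. These functions satisfy $\|\psi_{f,x}\|_\rho\le C$ and

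$$\|\psi_{f,x}-\psi_{g,x}\|_\infty\le2\sum_{k\ge1}\min(\|f-g\|_\infty,K\rho^k).$$

Weak convergence is uniform on bounded equicontinuous families. Hence $\sup_{n,x}|B_f(x)-B_g(x)|\to0$ as $\|f-g\|_\infty\to0$, uniformly on $\mathcal H_K$. It follows that $\sup_fE_f\|M_{\hat f}-M_f\|\to0$.

Next, $n-b=\sum_{|w|=m-1}(N^\circ(w)-1)_+$. Fewer than $m$ occurrences wrap around the end of the sample. For the others, use $(N-1)_+\le N$ when $\lambda_w>1$ and $(N-1)_+\le(N)_2$ when $\lambda_w\le1$. Lemmas 3.1 and 3.2 give

$$E_f(n-b)\le C(R_f(n,m)+m).$$

For $f\in\Gamma_n$ we have $\rho^{2m}R_f(n,m)\le CI_n+1/n$. This follows from Lemma 3.1(iii), treating $m\le\theta^{-1}\log n$ and $m>\theta^{-1}\log n$ separately. Since $m\rho^{2m}\to0$, Theorem 3.5 and Jensen's inequality give the bound. ∎

## 4. Loss of Information Below the Critical Step-Length

For the lower bound it is enough to treat subsequences along which $I_n\to I\in(0,\infty]$. We may assume $I<\infty$. Indeed, if $I=\infty$, fix $b$ and raise $m$ to the first value with $I_\Gamma(n,m)\le b$. The deficiency does not increase, and the new value of $I_\Gamma$ is at least $\kappa\rho^2b$ by (3.1). Apply the finite case and let $b\to\infty$.

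From now on, inequalities are asserted for large $n$. By Lemma 3.1(iii), $c\log n\le m\le C\log n$. The lemmas below remain valid if $m$ is increased by a constant.

**Construction of the Alternatives**

Choose $f\in\Gamma$, depending on $n$, with $\rho^{2m}R_f(n,m)\ge I_n/2$. Put $\ell=\lfloor\sqrt{\log n}\rfloor$, $t=(\log n)^{-2}$, and

$$g(x)=e^{f_0(x)}=(1-t)\,e^{f(x_0\cdots x_\ell111\cdots)}+t/r.$$

This is a backward transition function of order $\ell$. For $|w|=m-1$, write $g(a|w)$ for its value on $[aw]$. Define

$$u_w(1)=\frac{g(2|w)}{g(1|w)+g(2|w)},\qquad u_w(2)=u_w(1)-1,\qquad u_w(a)=0\quad(a>2).$$

Then $\sum_ag(a|w)u_w(a)=0$, and $\kappa\le|u_w(a)|\le\tau:=1-\kappa$ for $a=1,2$.

Let $v(1)=1$ and $v(a)=-1$ for $a\neq1$. Put $\epsilon=\rho^m(K-\log r)/16$. For each array of signs $\xi=(\xi_w:|w|=m-1)$, set

$$e^{f_\xi(x)}=g(x)\{1+\epsilon\,\xi_wu_w(x_0)v(x_m)\},\qquad w=x_1\cdots x_{m-1}. \tag{4.1}$$

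Finally, put $R=R_{f_0}(n,m-1)$.

**Lemma 4.1.** *The potentials $f_0$ and $f_\xi$ belong to $\Gamma_n$, and $cI\le\epsilon^2R\le CI$. In particular $R\ge n^c$.*

**Proof.** All these potentials are normalized. Also $\|f_0-f\|_\infty\le K\rho^\ell+Ct$ and $\|f_\xi-f_0\|_\infty\le2\epsilon$, and both bounds are $o(1/\log n)$.

Normalization implies $\log r\le\|f\|_\infty\le\log r+|f|_\rho$. Hence $\|f\|_\infty\le(K+\log r)/2$. The map $y\mapsto\log((1-t)e^y+t/r)$ has derivative at most $1-t/r$ for $y\le0$. Concavity of the logarithm gives $\|f_0\|_\infty\le(1-t)\|f\|_\infty+t\log r$. Together these yield $\|f_0\|_\rho\le K-ct$.

Consequently

$$\|f_\xi\|_\infty+\rho^{-k}\mathrm{var}_kf_\xi\le\begin{cases}K-ct+6\epsilon\rho^{-\ell},&k\le\ell,\\ (K+\log r)/2+2\epsilon+4\epsilon\rho^{-m},&k>\ell.\end{cases}$$

Both bounds are below $K$. The estimate of $\epsilon^2R$ follows from Lemma 3.1. ∎

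In the rest of this section $P$, $E$ and $\lambda_w$ refer to $f_0$, and $w$ has length $m-1$. An event is called *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$.

For $0\le j<n-m$, put $w_j=X_{j+1}\cdots X_{j+m-1}$ and $z_j=u_{w_j}(X_j)v(X_{j+m})$. With sums over $\{j:w_j=w\}$, define

$$N_w=\sum1,\quad U_w=\sum u_w(X_j),\quad V_w=\sum v(X_{j+m}),\quad Z_w=\sum z_j,\quad\bar Z_w=\frac{U_wV_w}{N_w},$$

where $0/0=0$. Here $Z_w$ is the score for $\xi_w$, and $\bar Z_w$ will be the part of it that the counts can predict. Adding or deleting one occurrence changes $Z_w$ by at most 1 and $\bar Z_w$ by at most 3. Put $Q=\sum_wN_w(N_w-1)$.

**Lemma 4.2.** *We have $EQ\le n^{-c}R^2$, and hence $\max_wN_w=O_P(n^{-c}R)$. Order the terms of $U_w$ and $Z_w$ by decreasing $j$. On an overwhelming event, for all $w$ and $k$, the first $k$ terms of each have a sum of modulus at most $\sqrt k\log n$.*

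**Proof.** Let $\lambda^*=\max(1,\max_w\lambda_w)$. Lemma 3.2 gives $EQ\le C\lambda^*(R+m)$, and Lemma 3.1(ii) gives $\lambda^*\le1+e^{-cm}R$. This bounds $EQ$, and $\max_w N_w\le1+\sqrt Q$.

When the sample is revealed from right to left, $w_j$ and $X_{j+m}$ are known before $X_j$. The terms at successive occurrences of $w$, padded with zeros, are thus bounded martingale differences. Apply Azuma's inequality and sum over the at most $n^C$ pairs $(w,k)$. ∎

Let $\Phi(z)=(|z|-\tau)_+^2$. For a set $W$ of words, put

$$F=\sum_{w\in W}\Phi(Z_w),\qquad\bar F=\sum_{w\in W}\Phi(\bar Z_w),\qquad R_W=\sum_{w\in W}\omega(\lambda_w).$$

The threshold $\tau$ removes the words seen only once, which may be far more numerous than the repeated words.

**Lemma 4.3.** *There are constants $0<\gamma<1<T$ such that, if $W=\{w:\lambda_w\ge T\}$ or $W=\{w:\lambda_w\le\gamma\}$, then*

$$EF-E\bar F\ge cR_W-Cm,\qquad EF\le C(R_W+m).$$

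**Proof.** Suppose $\lambda_w\ge1$. Since $v^2=1$, martingale orthogonality gives $EZ_w^2=EU_w^2\in[c\lambda_w,\lambda_w]$. Therefore

$$EZ_w^2-E\bar Z_w^2=E\{U_w^2(1-V_w^2/N_w^2)\}.$$

Apply Chebyshev's inequality to the counts of $w$, $w1$ and $w2$, whose means are comparable by (1.4). It shows that $1-V_w^2/N_w^2\ge c$ outside an event of probability at most $C/\lambda_w$. Burkholder's inequality gives $EU_w^4\le CEN_w^2\le C\lambda_w^2$.

By the Cauchy–Schwarz inequality and $z^2-2|z|\le\Phi(z)\le z^2$,

$$E\Phi(Z_w)-E\Phi(\bar Z_w)\ge c\lambda_w-C\sqrt{\lambda_w}.$$

A large $T$ settles the first choice of $W$.

Suppose $\lambda_w\le1$. Let $N_w^{(a)}$ count the $j$ with $X_j\cdots X_{j+m}=awa$. We claim that

$$\Phi(Z_w)-\Phi(\bar Z_w)\ge\kappa^2N_w^{(1)}N_w^{(2)}-2N_w^2\,1_{\{N_w\ge3\}}. \tag{4.2}$$

This is immediate unless $N_w=2$. In that case, either the two values of $v$ agree and $Z_w=\bar Z_w$, or they differ and $\bar Z_w=0$. If the two occurrences are $1w1$ and $2w2$, then $Z_w=1$ and $\Phi(Z_w)=\kappa^2$. This proves (4.2).

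Applying (1.4) to disjoint occurrences gives $EN_w^{(1)}N_w^{(2)}\ge c\lambda_w^2$. The subtracted term in (4.2) is at most $3(N_w)_3$, which has mean at most $C(\lambda_w^3+q_w)$. Also $E\Phi(Z_w)\le2E(N_w)_2\le C(\lambda_w^2+q_w)$. Take $\gamma$ small and sum over $W$. ∎

**Lemma 4.4.** *For any $W$, both $F-EF$ and $\bar F-E\bar F$ are $o_P(R)$.*

**Proof.** Generate $X$ from right to left using independent inputs: its last $\ell$ symbols, and a uniform variable $\zeta_j$ for each remaining $X_j$. Arrange that $X_j=1$ whenever $\zeta_j\le\kappa$. Put

$$L=\ell\lceil\kappa^{-\ell}\log^2n\rceil=n^{o(1)}.$$

Two chains driven by the same uniforms coalesce within $L$ steps on an overwhelming event, because $\ell$ consecutive values $\zeta_j\le\kappa$ force them to agree.

Resample one input, and mark the new quantities by primes. On an overwhelming event, the blocks $X_j\cdots X_{j+m}$ change only for $j$ in a deterministic interval $J$ of length at most $CL$. Each $j$ belongs to at most $CL$ of these intervals. At most $CL$ words are affected, and each $Z_w$ changes by at most $CL$.

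On the event of Lemma 4.2, $\Phi(Z_w)\le2(N_w-1)_+\log^2n$, and likewise with primes. For an affected word, $\max(N_w,N_w')$ equals $N_{w_j}$ or $N'_{w'_j}$ for some $j\in J$. Since $\sqrt\Phi$ is 1-Lipschitz,

$$(F-F')^2\le CL^4\log^2n\sum_{j\in J}\{(N_{w_j}-1)+(N'_{w'_j}-1)\}.$$

Now $\sum_j(N_{w_j}-1)=Q$, and $F\le n^2$ always. The Efron–Stein inequality gives

$$\mathrm{Var}\,F\le CL^5(\log n)^2EQ+o(1)=o(R^2).$$

The same proof applies to $\bar F$, since $|\bar Z_w|\le|U_w|$. ∎

The next lemma is what restricts an arbitrary kernel.

**Lemma 4.5.** *Let $\phi$ be a random vector with $\|\phi\|_2\le1$, conditionally independent of $X$ given $\mathbf N$. Then $\langle\phi,Z-\bar Z\rangle=o_P(\sqrt R)$.*

**Proof.** Let $\chi(\mathbf N)$ be the proportion of $n$-cycles in $\mathcal P(\mathbf N)$. We first show that

$$E\,\chi(\mathbf N)^{-1}\le Cn^D. \tag{4.3}$$

Consider pairs $(y,\pi)$, where $y$ is a word of length $n$ and $\pi$ is any permutation of its positions. Put $e_i=y_iy_{\pi(i)}\cdots y_{\pi^{m-1}(i)}$. This identifies the pairs with ordered lists $(e_i)$ equipped with a compatible permutation. Give each pair the weight $\exp\sum_if_0(e_i)$, which depends only on the multiset of the $e_i$.

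Among the pairs with multiset $\mathbf N$, a proportion $\chi(\mathbf N)$ have a single cycle, and these number $(n-1)!\,|\mathcal T(\mathbf N)|$. By (1.4), the total weight of the pairs with multiset $\mathbf N$ is therefore at least $(n-1)!\,P(\mathbf N)/(D\chi(\mathbf N))$.

On the other hand, for fixed $\pi$ the sum over $y$ factors over the cycles. A cycle of length $k$ contributes $\sum_{\sigma^kx=x}e^{S_kf_0(x)}\le D$. The total weight of all pairs is thus at most

$$\sum_\pi D^{\#\text{cycles}(\pi)}=D(D+1)\cdots(D+n-1)\le Cn^D(n-1)!.$$

This proves (4.3).

Replace $Z$ and $\bar Z$ by their versions computed from all $n$ positions of $\bar X$. The inner product changes by at most $4m=o(\sqrt R)$. Fix $\mathbf N$ and $\phi$. In terms of $\pi\in\mathcal P(\mathbf N)$,

$$Z_w=\sum_{i:\ e_i\text{ ends with }w}u_w(\text{first letter of }e_i)\;v(\text{last letter of }e_{\pi(i)}).$$

A uniform element of $\mathcal P(\mathbf N)$ consists of independent uniform matchings, one for each $w$. Under this law $Z_w$ has mean $\bar Z_w$. Revealing one pair of the matching at $w$ changes the conditional mean of $\langle\phi,Z\rangle$ by at most $4|\phi_w|$. By Azuma's inequality, the event

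$$|\langle\phi,Z-\bar Z\rangle|>\big(\max_wN^\circ(w)\big)^{1/2}\log n \tag{4.4}$$

has probability at most $2e^{-c\log^2n}$.

Since $S_nf_0(\bar x)$ is constant on $\mathcal T(\mathbf N)$, the conditional law of $X$ has density at most $D^2$ with respect to the uniform law there. So (4.4) has conditional $P$-probability at most $2D^2\chi(\mathbf N)^{-1}e^{-c\log^2n}$. By (4.3), its unconditional probability tends to 0. By Lemma 4.2, the right side of (4.4) is $o_P(\sqrt R)$. ∎

Now let the signs $\xi_w$ be independent and uniform. Define $\tilde P_\xi$ by

$$\frac{d\tilde P_\xi}{dP}=\prod_{0\le j<n-m}(1+\epsilon\,\xi_{w_j}z_j),$$

and let $\tilde P$ be its average over $\xi$. If $X$ is drawn from $\tilde P_\xi$, the signs are conditionally independent given $X$, with means

$$\eta_w=\tanh\sum_{j:\,w_j=w}\operatorname{artanh}(\epsilon z_j).$$

**Lemma 4.6.** *We have $\sup_\xi\|P_{f_\xi}-\tilde P_\xi\|\to0$ and $\|\tilde P-P\|\to0$. Moreover, $\|\eta-\epsilon Z\|_2$ and $\|\eta\|_\infty$ are $o_P(1)$.*

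**Proof.** The laws $P_{f_\xi}$ and $\tilde P_\xi$ differ only in the distribution of the last $m$ symbols, which comes from $\mu_{f_\xi}$ or from $\mu_{f_0}$. Start from $\mu_{f_\xi}$ and generate $L+m$ further symbols to the left. Using $g$ in place of $e^{f_\xi}$ changes their law by at most $(L+m)\epsilon\to0$. The $g$-chain coalesces with a stationary one within $L$ steps on an overwhelming event. This proves the first assertion.

If $N_w\le1$, then $\eta_w=\epsilon Z_w$ exactly. In general, use $|\operatorname{artanh}z-z|\le|z|^3$ for $|z|\le1/2$, and $|\tanh z-z|\le z^2$. On the event of Lemma 4.2,

$$|\eta_w-\epsilon Z_w|\le2\epsilon^2N_w\log^2n,\qquad|\eta_w|\le\epsilon|Z_w|+\min(1,\epsilon^3N_w)\le2\epsilon\sqrt{N_w}\log n. \tag{4.5}$$

Hence $\|\eta-\epsilon Z\|_2^2\le8\epsilon^4Q\log^4n$. Both assertions about $\eta$ follow from Lemmas 4.1 and 4.2.

Let $\eta^{(j)}$ be the posterior mean of $\xi_{w_j}$ given $X_{j+1},\dots,X_{n-1}$. The successive conditional likelihood ratios of $\tilde P$ to $P$ are $1+\epsilon\eta^{(j)}z_j$, and $z_j$ has conditional $P$-mean zero. The second bound in (4.5) applies to $\eta^{(j)}$, with $N_w$ replaced by the number of occurrences already used. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$,

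$$\mathrm{KL}(P\|\tilde P)\le\epsilon^2\sum_jE(\eta^{(j)})^2\le C\epsilon^4(\log n)^2EQ+o(1)\to0.$$

Pinsker's inequality finishes the proof. ∎

**Proof of the lower bound in (2.1).** We first choose $W$ with $R_W\ge cR$. If the words with $\lambda_w\ge T$ contribute at least $R/2$, take these words.

Otherwise, fix $k$ with $T(1-\kappa)^k\le\gamma$ and increase $m$ by $k$. This does not increase the deficiency, and it changes $I_n$ by a bounded factor. The left extensions of the words with $\lambda_w<T$ now have $\lambda\le\gamma$. By Lemma 3.1(i), they contribute at least $\kappa^kR/2$. So we may take $W=\{w:\lambda_w\le\gamma\}$.

Put $d=\sqrt{EF}$ and $\bar d=\sqrt{E\bar F}$. Lemmas 4.1 and 4.3 give

$$d\ge c\sqrt R,\qquad\epsilon(d-\bar d)\ge c\sqrt I. \tag{4.6}$$

For a sample $x$ with $F(x)>0$, define a unit vector $\phi(x)$, supported on $W$, by

$$\phi_w(x)=\operatorname{sgn}(Z_w(x))\,(|Z_w(x)|-\tau)_+\big/\sqrt{F(x)}.$$

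Put $\phi(x)=0$ otherwise. Call $x$ *regular* if $F(x)>0$ and $\|\phi(x)\|_\infty\le1/\log n$. By (4.6) and Lemmas 4.2 and 4.4, $X$ is regular with probability tending to 1. Define

$$\mathcal E_\xi=\{x\text{ regular}:\ \langle\xi,\phi(x)\rangle-\epsilon\tau\|\phi(x)\|_1\ge\epsilon(d+\bar d)/2\}.$$

Take any sequence of kernels $M$. Draw $\xi$ uniformly, then $X$ from $\tilde P_\xi$, and then $Y$ from $M(\cdot\,|\mathbf N)$. By Lemma 4.6, all the statements in probability above hold for this joint law. Lemmas 4.4 and 4.6 give

$$\langle\eta,\phi(X)\rangle-\epsilon\tau\|\phi(X)\|_1=\epsilon\sqrt F+o_P(1)=\epsilon d+o_P(1).$$

For $Y$, use also Lemma 4.5 and the Cauchy–Schwarz inequality. With $\eta$, $\bar Z$ and $\bar F$ still computed from $X$,

$$\begin{aligned}\langle\eta,\phi(Y)\rangle-\epsilon\tau\|\phi(Y)\|_1&=\epsilon\{\langle\bar Z,\phi(Y)\rangle-\tau\|\phi(Y)\|_1\}+o_P(1)\\&\le\epsilon\sqrt{\bar F}+o_P(1)=\epsilon\bar d+o_P(1).\end{aligned}$$

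Given $(X,Y)$, the signs are independent with means $\eta_w$. For regular $x$, the sum $\langle\xi-\eta,\phi(x)\rangle$ has terms bounded by $2/\log n$ and conditional variance between $1-\|\eta\|_\infty^2$ and 1. By the Berry–Esseen theorem, its conditional distribution function is within $o_P(1)$ of that of a standard normal variable $\mathcal N$, uniformly over regular $x$. Therefore

$$\Pr(X\in\mathcal E_\xi)-\Pr(Y\in\mathcal E_\xi)\ge\Pr\{|\mathcal N|\le\epsilon(d-\bar d)/2\}-o(1).$$

By Lemma 4.6, the left side is at most $\sup_\xi\|P_{f_\xi}-MP_{f_\xi}\|+o(1)$. Comparing a square with its inscribed disc gives $\Pr(|\mathcal N|\le z)^2\ge1-e^{-z^2/2}$. Since every $f_\xi$ lies in $\Gamma_n$, (4.6) proves the lower bound. ∎

## 5. Evaluation and Selection of the Step-Length

**Proof of Theorem 2.2.** For $1\le s\le2$, put $\psi_s(y)=\min(e^{(1-s)y},e^{(2-s)y})\le1$, so that $\omega(t)=t^s\psi_s(\log t)$. The Gibbs bounds give, with constants that may depend on $f$,

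$$I_{\{f\}}(n,m)\asymp n^se^{-m(2\theta-p(s))}\int\psi_s(\log n+S_mf)\,d\mu_{sf}. \tag{5.1}$$

The argument of $\psi_s$ has mean $\log n+mp'(s)$. By (3.1), it suffices in each case to find $m$ with $I_{\{f\}}(n,m)\asymp1$.

In case (i), take $s=1$ and $m=\lfloor(\log n)/2\theta\rfloor$. The mean is $\log n-mh_1\ge0$, and $\psi_1=1$ on $[0,\infty)$.

In case (iii), take $s=2$ and $m=\lceil2\log n/(2\theta-p(2))\rceil$. The mean is at most $m(2\theta-h_2)/2\le0$, and $\psi_2=1$ on $(-\infty,0]$.

In both cases the integral is bounded below, by the central limit theorem or trivially if $f$ is constant. The factor in front of it is of order 1.

In case (ii), $f$ is not constant. Take $m$ to be the integer part of the stated expression, so that the mean is $O(\log m)$. By the normal approximation in Section 1, $\log n+S_mf$ falls in any unit interval with probability $O(m^{-1/2})$. For a large fixed $b$, it falls in $[0,b]$ with probability at least a constant times $m^{-1/2}$. Since $\psi_s$ decays exponentially in both directions, the integral has order $m^{-1/2}$. Finally $2\theta-p(s)=-sp'(s)$, so the factor in front has order $\sqrt{\log n}$. This proves (ii).

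The derivative of $(2\theta-p(s))/s$ is $(h_s-2\theta)/s^2$, and $h_s$ is nonincreasing. So the values of $s$ just used attain the minimum in (1.2). This gives $\liminf m_n^*(\Gamma)/\log n\ge\sup_\Gamma c^*$.

For the reverse inequality, $D^{-s}\sum_{|w|=m}\mu_f[w]^s$ is supermultiplicative in $m$ by (1.4), and hence is at most $e^{mp(s)}$. At the minimizing $s$,

$$\rho^{2m}R_f(n,m)\le\big(Dn\,e^{-m/c^*(f)}\big)^s.$$

Thus $m_n^*(\Gamma)\le1+\log(Dn)\sup_\Gamma c^*$. ∎

**Remark 5.1.** The Markov approximation coefficient $1/2\theta$ is correct exactly when $2\theta\ge h_1$, and is too large otherwise. The reconstruction coefficient is always too large, since $H_2=-p(2)$ and $c^*(f)\le2/(2\theta+H_2)$.

For example, take the uniform measure on four symbols and $\rho=2^{-1/2}$. Both arguments of Section 1 require about $\log_2n$ symbols per block, whereas $m_n^*=\frac23\log_2n+O(1)$. For a biased coin, all three cases of Theorem 2.2 occur as $\rho$ varies.

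**Remark 5.2.** In [9, Theorem 4.1], as the rate exponent approaches its upper limit, the coefficient of $\log n$ in the step-length is forced towards $1/(2\theta+\bar a)$, where $\bar a=2K/(1-\rho)$. Convexity gives $p(s)\ge-(s-1)h_1$, and so

$$c^*(f)\ge\frac1{\max(2\theta,\log r)}>\frac1{2\theta+\bar a}.$$

Hence, at the step-lengths giving the best rates in [9], the deficiency of the counts tends to 1 around every $f\in\mathcal H_K$, although the same counts estimate $e^f$ uniformly at a polynomial rate.
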